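# Ask Where They Disagree: A Short Proof for Interactive Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ players has an unknown binary grade for each of $m$ objects. In one round a player can probe one of its own grades and post it on a billboard. Alon, Awerbuch, Azar and Patt-Shamir proved that, for $m=\Theta(n)$ and arbitrary grades, polylogarithmically many rounds let any set of $\Omega(n)$ players learn their grades with an error proportional to the diameter of the set. We give a short proof of this theorem. The players take one random survey, and then repeatedly split into classes on a random object that the survey shows to be disputed. There is no recursion, and all diameters are treated alike. The analysis uses only the Chernoff bound, Markov's inequality and a double count. It gives $O(\log n)$ rounds, which is optimal.

## 1 Introduction

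People with similar taste can save effort by dividing the available books, films or restaurants among themselves and comparing notes. But they first have to find each other. Two users who disagree on a few hundred objects out of millions will look identical on a short random questionnaire, and yet copying from one another may be far worse than copying from their closest peers.

Alon, Awerbuch, Azar and Patt-Shamir [1] showed that this obstacle can be overcome with no assumption on the preferences. Their proof stacks three algorithms, for communities of zero, small and large diameter, and then searches for the right diameter. In this paper we prove their theorem directly, from one observation. An object on which a group of users is substantially divided makes a good question, because either answer discards many of them. If there are many such objects, a random one is unlikely to separate two similar users. If there are few, the group already agrees on almost everything.

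### 1.1 Problem Statement and Results

**Statement of the problem.** We use the model of [1]. There is a set $\mathcal P$ of $n\ge2$ *players* and a set of $m$ *objects*. Player $p$ has a fixed vector $v(p)\in\{0,1\}^m$ of *grades*, initially unknown even to $p$. In a synchronous *round*, every player may read a public billboard, *probe* one object to learn its own grade for it, and post the result. At the end, $p$ outputs an estimate $w(p)$. Its *error* is $\mathrm{dist}(w(p),v(p))$, where $\mathrm{dist}$ is the Hamming distance.

**Evaluating the algorithm.** Write $d(p,q)=\mathrm{dist}(v(p),v(q))$. The *diameter* of a set $P^*\subseteq\mathcal P$ is $D(P^*)=\max_{p,q\in P^*}d(p,q)$. The set has *stretch* at most $c$ if each of its members has error at most $c\,D(P^*)$.

**Theorem 1.1 (Main result)** *There is a distributed algorithm that, given $0<\alpha\le1$, runs for*
$$O\left(\left\lceil\frac mn\right\rceil\frac{\log(mn)}{\alpha^2}\right)$$
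*rounds, after which, with probability at least $1-n^{-2}$, every set of at least $\alpha n$ players has stretch $O(1/\alpha)$. In particular, if $m=O(n)$ and $|P^*|=\Omega(n)$, then $P^*$ has constant stretch after $O(\log n)$ rounds.*

This contains Theorem 1.1 of [1]. That theorem is printed with the hypothesis $m=\Omega(n)$, which must be read together with the convention $m=\Theta(n)$ of [1, Section 3]. Indeed, players who all share one random vector need $m/n$ rounds to learn it.

The quantitative version, Theorem 5.4 of [1], is given both $\alpha$ and a bound $D$ on the diameter. It obtains error $O(D/\alpha)$ with $O(\lceil m/n\rceil\alpha^{-2}\log^{7/2}n)$ probes per player. We obtain the same error without knowing $D$, and with $\log(mn)$ in place of $\log^{7/2}n$.

**Our techniques and paper organization.** Section 2 discusses earlier work. Section 3 presents the algorithm and two routine building blocks: a random survey, and a voting rule that makes no probes. Section 4 contains the main argument, Lemma 4.1, and completes the proof of Theorem 1.1.

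Section 5 is not needed for that proof. It covers the remaining parameter settings of [1]: unknown $\alpha$, and the quantitative bound when $m$ is so large that $\log m$ exceeds $\log^{7/2}n$.

## 2 Related work

**Interactive model.** The model originates with Drineas, Kerenidis and Raghavan [4]. Awerbuch et al. [2] handled communities of diameter zero by recursively halving the players and the objects.

The proof in [1] builds on that recursion. For small $D$, it runs the recursion on each part of a random partition of the objects into $O(D^{3/2})$ parts, which requires a combinatorial lemma about such partitions. For large $D$, it partitions again, applies the small-diameter algorithm, clusters the results, and runs the recursion on compound objects. Two selection procedures and a search over $D$ connect these pieces.

Gilbert et al. [5] improved the accuracy and tolerate dishonest players. They treat large diameters by clustering the players on a random sample of objects, but still call the small-diameter algorithm of [1] on that sample. Nisgav and Patt-Shamir studied the problem of finding similar users [13], and gave reconstruction algorithms with lower probe complexity than [1] in [14].

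Our proof needs no zero-diameter or small-diameter subroutine, and no reduction between diameters. We do not consider dishonest players, and we do not claim the best dependence on $\alpha$.

**Ideas from other settings.** Interviewing users with a decision tree whose nodes are objects is an established practical method; see Golbandi, Koren and Lempel [6]. Bresler, Chen and Shah [3] combine individual random probes with common probes in a stochastic model. The fact that a random coordinate rarely separates nearby vectors underlies the hashing scheme of Indyk and Motwani [9]. We apply it to the coordinates that are currently disputed. Our voting rule combines the metric median trick of Nemirovsky and Yudin [12] (see also [8]) with Lepski's method [10] for adapting to an unknown scale.

## 3 The High-Level Algorithm and Its Building Blocks

**Notation and standard tools.** For $S\subseteq\mathcal P$, an object $j$ and a grade $b$, let $S_{j,b}=\{q\in S: v(q)_j=b\}$. We fix
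$$L=\ln(3mn),\qquad T=\lceil16/\alpha\rceil,\qquad k=\lceil48(T+1)L/\alpha\rceil,\qquad R=\lceil36L\rceil .$$
When a set of players needs a common random choice, its lowest-numbered member makes the choice and posts it.

We use the Chernoff bound in the following form [11, Chapter 4]. If $X$ is a sum of independent $0/1$ variables and $a>0$, then
$$\mathbb E X\ge a\ \Rightarrow\ \Pr[X\le a/2]\le e^{-a/8},\qquad\quad \mathbb E X\le a\ \Rightarrow\ \Pr[X\ge2a]\le e^{-a/3}.\tag{1}$$

**The main algorithm.** The algorithm has three steps, specified in Sections 3.1, 4 and 3.2, respectively.

> (1) Run Survey once.
>
> (2) Run Split $R$ times with independent random choices, always using that same survey. Run $r$ gives each player its own *candidates* $u_r(0),\dots,u_r(m)\in\{0,1\}^m$.
>
> (3) Each player applies Vote to its candidates and outputs the result.

*Figure 1: The main algorithm.*

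### 3.1 Finding the disputed objects: Algorithm Survey

In a *sweep*, a uniformly random shift $\sigma\in\{0,\dots,n-1\}$ is drawn, and player number $i$ probes all objects $j\equiv i+\sigma\pmod n$. This takes $\lceil m/n\rceil$ probes per player. Each object gets one *report*, made by a uniformly random player. Algorithm Survey consists of $k$ independent sweeps.

**Definition 3.1** *Let $S\subseteq\mathcal P$. Grade $b$ is* popular *for object $j$ in $S$ if at least $\alpha k/8$ of the survey's $k$ reports on $j$ come from members of $S$ and equal $b$. The object is* disputed *in $S$ if both grades are popular. The* guess *of $S$ is the vector whose $j$th entry is the popular grade if there is exactly one, and the first report on $j$ otherwise.*

These notions can be evaluated from the billboard for any known set $S$, without further probes.

A *cell* is the set of all players having prescribed grades on some $T$ or fewer objects. Call the survey *accurate* if, for every cell $S$, object $j$ and grade $b$,
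$$|S_{j,b}|\ge\frac{\alpha n}4\quad\Longrightarrow\quad b\text{ is popular for }j\text{ in }S\quad\Longrightarrow\quad|S_{j,b}|>\frac{\alpha n}{16}.\tag{2}$$

**Lemma 3.1** *The survey is accurate with probability at least $1-n^{-17}$.*

**Proof:** Fix $S,j,b$. The number of reports on $j$ made by members of $S_{j,b}$ is binomial with mean $k|S_{j,b}|/n$. Apply (1) with $a=\alpha k/4$ if $|S_{j,b}|\ge\alpha n/4$, and with $a=\alpha k/16$ if $|S_{j,b}|\le\alpha n/16$. For sizes in between, (2) requires nothing. So (2) fails with probability at most $e^{-\alpha k/48}\le(3mn)^{-(T+1)}$. There are at most $(2m+1)^T\cdot2m\le(3m)^{T+1}$ triples $(S,j,b)$, and $T\ge16$. ▮

### 3.2 Choosing among candidates: Algorithm Vote

The candidates $u_r(K)$ will mostly have error at most $2K$, provided that $K$ is above a threshold unknown to the player. The following rule adapts to that threshold.

Call a vector $x$ *$K_0$-consistent* if, for every integer $K$ with $K_0\le K\le m$, more than half of the indices $r$ satisfy $\mathrm{dist}(x,u_r(K))\le4K$. Every vector is $m$-consistent. Algorithm Vote finds the least integer $K_0\ge0$ for which some candidate is $K_0$-consistent, and outputs such a candidate.

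**Lemma 3.2** *Let $v\in\{0,1\}^m$ and $K^*\in\{0,\dots,m\}$. Suppose that for every $K\in\{K^*,\dots,m\}$, more than half of the indices $r$ satisfy $\mathrm{dist}(u_r(K),v)\le2K$. Then the output of* Vote *is within distance $6K^*$ of $v$.*

**Proof:** Some candidate is within $2K^*$ of $v$, and by the triangle inequality it is $K^*$-consistent. Hence the output is $K^*$-consistent too. It is therefore within $4K^*$ of $u_r(K^*)$ for more than half of the indices $r$. For at least one of these, $u_r(K^*)$ is within $2K^*$ of $v$. ▮

## 4 Algorithm Split

Algorithm Split maintains a public partition of the players into *classes*. All classes work in parallel, so a run costs each player at most $T$ probes.

> (1) Start with the single class $\mathcal P$.
>
> (2) Repeat $T$ times: every class $S$ that has a disputed object picks one, $j$, uniformly at random. All members of $S$ probe $j$, and $S$ is replaced by $S_{j,0}$ and $S_{j,1}$.
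>
> (3) Let $S_0\supseteq S_1\supseteq\dots\supseteq S_T$ be the successive classes of player $p$. For $K=0,\dots,m$, its candidate $u(K)$ is the guess of the first of these classes that has at most $K$ disputed objects (or of $S_T$, if there is none).

*Figure 2: Algorithm Split.*

### 4.1 Analysis of Split

**Lemma 4.1** *Fix an accurate survey, a player $p$, and a set $Q$ of at least $\alpha n$ players. Let $\delta$ be the average of $d(p,q)$ over $q\in Q$, and let $K$ be an integer with $\lfloor8T\delta\rfloor\le K\le m$. Then with probability at least $3/4$, the candidate $u(K)$ of $p$ is within distance $2K$ of $v(p)$.*

**Proof:** *The disputes run out.* Every class is a cell, so by (2), each split of $p$'s class removes more than $\alpha n/16$ players from it. This cannot happen $T$ times. Hence some class of $p$ has no disputed object. Let $S$ be the first class of $p$ with at most $K$ disputed objects, so that $u(K)$ is the guess of $S$.

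*Half of $Q$ stays with $p$.* Each split made before $S$ is reached draws uniformly from at least $K+1$ objects. Whatever happened earlier, it separates a given player $q$ from $p$ with probability at most $d(p,q)/(K+1)$. Thus
$$\Pr[q\notin S]\le\frac{T\,d(p,q)}{K+1},$$
and the expected fraction of $Q$ outside $S$ is at most $T\delta/(K+1)\le1/8$. By Markov's inequality, $|Q\cap S|\ge|Q|/2$ with probability at least $3/4$. Assume that this holds.

*The guess is good.* Let $j$ be an object that is not disputed in $S$, and on which the guess of $S$ differs from $b=v(p)_j$. Then $b$ is not popular, so (2) gives $|S_{j,b}|<\alpha n/4\le|Q|/4$. Hence at least $|Q|/4$ members of $Q\cap S$ disagree with $p$ on $j$. The members of $Q$ have $\delta|Q|$ disagreements with $p$ in total, so there are at most $\lfloor4\delta\rfloor\le K$ such objects $j$. The disputed objects add at most $K$ errors. ▮

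Let $\delta_p(\alpha)$ be the least average of $d(p,q)$ over $q\in Q$, among all sets $Q$ of at least $\alpha n$ players. If $p\in P^*$ and $|P^*|\ge\alpha n$, then $\delta_p(\alpha)\le D(P^*)$. So the next statement implies Theorem 1.1, including exact recovery when $D(P^*)=0$.

**Theorem 4.2** *The main algorithm runs for $O(\lceil m/n\rceil L/\alpha^2)$ rounds. With probability at least $1-n^{-2}$, every player $p$ has error at most $816\,\delta_p(\alpha)/\alpha$.*

**Proof:** There are $k\lceil m/n\rceil+RT$ probing rounds, which gives the time bound.

Let $K_p=\lfloor8T\delta_p(\alpha)\rfloor$, and fix an accurate survey. The runs of Split are then independent. Fix $p$ and $K$ with $K_p\le K\le m$. By Lemma 4.1, the expected number of runs $r$ with $\mathrm{dist}(u_r(K),v(p))>2K$ is at most $R/4$. By (1), this number reaches $R/2$ with probability at most $e^{-R/12}\le(3mn)^{-3}$.

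Now take a union bound over $p$ and $K$, and use Lemma 3.1. Except with probability
$$n^{-17}+n(m+1)(3mn)^{-3}\le n^{-2},$$
Lemma 3.2 gives error at most $6K_p$ to every $p$ with $K_p\le m$. For the other players this bound is trivial. Finally, $T\le17/\alpha$, so $6K_p\le816\,\delta_p(\alpha)/\alpha$. ▮

All local computation is polynomial in $m$, $n$ and $1/\alpha$.

**Remark (optimality):** For $m=n$ and $\alpha=1/2$, constant stretch $c$ with failure probability $n^{-\Omega(1)}$ requires $\Omega(\log n)$ rounds.

To see this, divide the players other than $p$ as evenly as possible into an all-$0$ camp and an all-$1$ camp. Let $h=\lfloor n/(2c+3)\rfloor$. Choose a random bit $b$, and choose $v(p)$ uniformly at distance $h$ from the all-$b$ vector. Camp $b$ together with $p$ has at least $n/2$ members and diameter $h$. So $w(p)$ must be within $(c+1)h<n/2$ of the all-$b$ vector, and no output can do this for both values of $b$.

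Fix the coins of an algorithm with $t\le h/2$ rounds. The execution in which all probes of $p$ return $0$ is wrong for some value of $b$. Given that value, $v(p)$ has at least $h$ zeros in random positions, so this execution occurs with probability at least $((h-t)/n)^t$. The failure probability is thus at least $\frac12(h/2n)^t$, which forces $t=\Omega(\log n)$.

## 5 Coping with unknown $\alpha$ and with very many objects

In this section we also use Hoeffding's inequality [7]: the average of $s$ independent $0/1$ variables falls below its mean by $\gamma$ or more with probability at most $e^{-2s\gamma^2}$.

### 5.1 Unknown $\alpha$

As in [1, Section 6], we use doubling, and we compare two vectors by sampling the coordinates on which they differ.

**Theorem 5.1** *There is an algorithm, given neither $\alpha$ nor a diameter, for which the following holds with probability $1-O(1/n)$. For every $\alpha\in[1/n,1]$, from round $O(\lceil m/n\rceil L/\alpha^2)$ onwards, every player $p$ has error $O(\delta_p(\alpha)/\alpha)$.*

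**Proof:** In phase $i=1,\dots,\lceil\log_2n\rceil$, run the main algorithm with parameter $\varepsilon=2^{-i}$. In phase 1, each player adopts the result. In later phases, if the result differs from its current output, the player probes $\lceil6\varepsilon^{-2}\ln n\rceil$ independent uniformly random coordinates on which the two differ. It keeps the vector that is right more often, breaking ties arbitrarily. The first $i$ phases take $O(\lceil m/n\rceil4^iL)$ rounds.

Let $\lambda_i=(1+\varepsilon)/(1-\varepsilon)$. If one vector has more than $\lambda_i$ times the error of the other, then it is wrong on more than a $(1+\varepsilon)/2$ fraction of the coordinates on which they differ. By Hoeffding's inequality it is kept with probability at most $n^{-3}$. So with probability $1-O(1/n)$ this never happens, and the conclusion of Theorem 4.2 holds in all phases.

In that case all comparisons together lose a factor of at most
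$$\prod_{i\ge2}\lambda_i\le\prod_{i\ge2}\left(1+\tfrac83\,2^{-i}\right)\le e^{4/3}.$$
Given $\alpha$, consider the first phase with $2^{-i}\le\alpha$. It has $2^{-i}\ge\alpha/2$ and $\delta_p(2^{-i})\le\delta_p(\alpha)$, so both the time bound and the error bound follow. ▮

### 5.2 Very many objects

When a distance bound is given, as it is in Theorem 5.4 of [1], the factor $\log m$ can be removed. The following statement implies that theorem for every $m$.

**Theorem 5.2** *Given $\alpha$ and $D$, the players can ensure in $O(\lceil m/n\rceil\alpha^{-2}\log^2n)$ rounds that, with probability at least $1-n^{-2}$, every player $p$ with $\delta_p(\alpha)\le D$ has error $O(D/\alpha)$.*

**Proof:** An object on which the players are unanimous is never disputed and is always guessed correctly. Suppose that there are at most $M\ge1$ other objects. Then cells and accuracy need only involve those objects, and the union bound over $K$ need only cover $K\le M$. Hence Theorem 4.2 holds with $L=\ln(3Mn)$.

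We may assume $\alpha n>8$, since otherwise everyone can afford to probe all objects. Let $B=\max(D,n)$. All players probe the same $s=\lfloor m/(20B)\rfloor$ independent uniformly random objects, and those with identical answers form a group. Groups smaller than $\alpha n/2$ output anything. Every other group $G$ proceeds on its own, as follows.

- If $D\ge n$, it makes one sweep and outputs the reported vector.
- If $D<n$, it runs the main algorithm with $\alpha'=\alpha n/(2|G|)$ and $M=200n^2$.

Since $\lceil m/|G|\rceil(|G|/n)^2\le m/n+1$, this takes $O(\lceil m/n\rceil\alpha^{-2}\log n)$ rounds.

Fix $p$ with $\delta_p(\alpha)\le D$, let $Q$ attain $\delta_p(\alpha)$, and let $G$ be the group of $p$. A player at distance $x$ from $p$ lies in $G$ with probability $(1-x/m)^s\ge1-x/(20B)$. So the expected fraction of $Q$ outside $G$ is at most $1/20$. Also $x(1-x/m)^s\le m/(s+1)\le20B$, so $W=\sum_{q\in G}d(p,q)$ has mean at most $20Bn$. By Markov's inequality, with probability at least $8/10$,
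$$|Q\cap G|\ge|Q|/2\qquad\text{and}\qquad W\le200Bn.$$

Assume both, and put $E=4000D/\alpha$. If $D\ge n$, the sweep has expected error $W/|G|\le400D/\alpha$, so its error is at most $E$ with probability at least $9/10$.

If $D<n$, then $G$ is unanimous on all but at most $W\le M$ objects. Moreover, $Q\cap G$ has at least $\alpha'|G|$ members, at average distance at most $2D$ from $p$. Since $\alpha'\ge\alpha/2$, the error is at most $816\cdot2D/\alpha'\le E$ with probability at least $1-|G|^{-2}\ge9/10$.

In both cases $p$ has error at most $E$ with overall probability at least $7/10$. Repeat the whole procedure $\lceil40\ln n\rceil$ times independently. By Hoeffding's inequality, with probability at least $1-n^{-3}$, more than half of $p$'s results are within $E$ of $v(p)$. Each of these is within $2E$ of more than half of the results. Player $p$ outputs any result with the latter property, and as in Lemma 3.2 its error is at most $3E$. A union bound over the players completes the proof. ▮
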